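# Dynamic Classification without a Switching Model for Gaussian Wavelet Processes with Finitely Many Scales

Claude

*Autonomous unpublished manuscript*

**Highlights**

- We classify each time point of a Gaussian wavelet process with finitely many scales, with no assumption on how the class changes.
- The class indicator is shown to be an eigenvalue of a local differential operator applied to the likelihood.
- This allows window classifiers to be compared and combined on the unlabelled signal.
- The cost of matching the best sliding window classifier is bounded in terms of the number of distinct class patterns.

## Abstract

A signal which switches between classes is usually classified either by local smoothing or by assuming that the switches are Markovian. We study what can be achieved with no switching model. The signal is a Gaussian multivariate wavelet process of length $T$, with a fixed number of known, compactly supported scales, a white noise floor and distinct class spectra. The spectra are learnt from $T^\delta$ labelled points per class, for any fixed $\delta>0$.

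Given $M$ classifiers which use windows of radius $w$, we construct class probabilities whose expected total squared loss exceeds that of the best by at most $w(\log T)^\kappa(2+\log M)$, for every class sequence. The constant $\kappa$ depends on the model and on $\delta$, and is large. Against the best of all sliding window classifiers, the excess is at most $w(w+p)(\log T)^{\kappa+2}$, where $p$ counts the distinct class patterns underlying the windows. An excess of order $p$ is unavoidable when $w$ exceeds a multiple of $\log T$ and $4w\le p\le T$. For stationary Markov switching with polynomially small switching probabilities, the same rule is within a power of $\log T$ of the exact Bayes classifier. These last two upper bounds use an exponentially large family of candidates.

**Keywords:** Wavelets; Dynamic classification; Compound decisions; Tweedie's formula; Aggregation.

## 1 Introduction

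The subject of this paper is the assignment of class probabilities to the individual time points of a multivariate signal. Much of the work on classifying nonstationary signals, for example [3], attaches one label to a whole recording. Park, Eckley and Ombao [13] allowed the label to change, as it does when a person wearing an accelerometer moves from a corridor to a staircase. Their method uses local wavelet coherence. They avoid hidden Markov models, partly because there is often no reason to believe that transitions ignore time and the earlier history of the signal.

This leaves a basic question open: how much accuracy is lost by refusing to model the switching? The consistency results of [13] do not answer it, since they rely on spectral estimates which converge within a class. The uncertainty in their examples is concentrated around the transitions, where a switching model should help most.

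Two lines of work are relevant. The first takes the labels to be random and the observations to be conditionally independent. Recent results include optimal rates for slowly mixing two-state Gaussian chains [6], the error of window averages under stationary switching [11], and universal filters with lookahead [20].

The second treats the labels as an arbitrary fixed sequence. It began with compound decision theory [4, 14], where fast rates are known for independent normal means [5]. Closest to our problem is universal denoising [19], which competes with the best sliding window rule. It has been extended to continuous data [16], to selection by estimated loss [10] and to discrete channels with memory [21]. The bounds on total excess loss in these four papers are of order at least $\sqrt T$, and deteriorate rapidly as the window grows. They can therefore exceed the entire loss of a good classifier when switches are rare. They also do not cover wavelet processes, in which each label changes the joint distribution of several overlapping observations.

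We answer the question for Gaussian wavelet processes with finitely many scales and a noise floor. The starting point is an exact identity: a differential operator in a fixed number of variables multiplies the likelihood by the indicator of the current class, whatever the other labels may be (Theorem 1). From it we obtain surrogate labels with which any window classifier can be scored.

This gives an oracle inequality for every class sequence, with leading constant one and a remainder that is linear in the window and polylogarithmic in $T$ (Theorem 2). For polylogarithmic windows longer than a multiple of $\log T$, we then determine the minimax cost of not knowing the switching structure, up to logarithmic factors (Theorem 3). When the switching is stationary, Markovian and rare, the cost relative to the exact Bayes classifier is polylogarithmic (Theorem 4). We know of no earlier bounds of these kinds for switching signals with memory.

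Section 2 sets out the model. Section 3 describes the method and states the oracle inequality. Section 4 applies it to three examples, and Section 5 discusses its limitations. Proofs are in the Appendix.

## 2 The Class Switching Wavelet Model

We use the class switching representation of [13], which builds on [9, 12]. Let $C:\mathbb Z\to\{1,\dots,N_c\}$, with $N_c\ge2$, be a class function. Except in Section 4.3 it is deterministic and unrestricted. The $P$-dimensional signal is

$$
\mathbf X_t=\sum_{j=0}^{J}\sum_{k\in\mathbb Z}\mathbf V_j^{(C(k))}\psi_{j,t-k}\,\mathbf z_{jk},\tag{1}
$$

where the $\mathbf z_{jk}$ are independent standard Gaussian vectors.

Each known filter $\psi_j$ is supported on $\{0,\dots,L_j-1\}$ and has nonzero first and last coefficients, with $1=L_0<L_1<\dots<L_J=L$. We put $\psi_{0,0}=1$, so that scale $0$ is white noise. The other filters may be the discrete wavelets of any Daubechies family.

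The class spectra $\mathbf S_j^{(c)}=\mathbf V_j^{(c)}\mathbf V_j^{(c)\top}$ form an unknown parameter $\theta$, whose norm is the largest operator norm of its components. For known $a,b>0$, we assume that $\theta$ lies in the compact set $\Theta$ defined by

$$
0\preceq \mathbf S_j^{(c)}\preceq bI,\qquad \mathbf S_0^{(c)}\succeq aI,\qquad \max_j\|\mathbf S_j^{(c)}-\mathbf S_j^{(c')}\|\ge a\quad(c\ne c').
$$

Classes may differ in power, in coherence or in both. The covariance is

$$
\Gamma(s,t)=\sum_{j,k}\mathbf S_j^{(C(k))}\psi_{j,s-k}\psi_{j,t-k}.\tag{2}
$$

It vanishes for $|s-t|\ge L$, so sets of observations at least $L$ apart are independent.

Fix $\delta>0$. Throughout, $A\ge1$ denotes a constant which may change between occurrences. It and the constants $\kappa_0,\kappa,A_0,T_0$ depend only on $P,N_c,a,b,\delta$ and the filters. We write

$$
\ell=\log T,\quad r=(J+1)L,\quad B_t=[t-r,t+r],\quad B_t^+=[t-r-L,t+r+L].
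$$

The affinity of two densities $\varphi,\varphi'$ is $\int\sqrt{\varphi\varphi'}$, and $\|\cdot\|_\infty$ is the maximum absolute row sum of a matrix.

**Proposition 1** *Let $\theta\in\Theta$.*

*(a) For every $C$, the covariance matrix on any finite interval satisfies $aI\preceq\Gamma\preceq b_1I$ and $\|\Gamma^{-1}\|_\infty\le A$, where $b_1=b\sum_j\|\psi_j\|_1^2$.*

*(b) There are linear maps $H_j$, depending only on the filters, such that $H_j(\operatorname{Cov}\mathbf X_{B_t})=\mathbf S_j^{(C(t))}$ for every $C$ and $t$.*

*(c) If $C(t)\neq C'(t')$, then the covariance of $\mathbf X_{B_t}$ under $C$ and that of $\mathbf X_{B_{t'}}$ under $C'$ differ by at least $1/A$ in some entry. The two laws have affinity at most $1-1/A$.*

**Proof:** See the Appendix.

## 3 Dynamic Classification

Fix a window radius $w$ with $r+L\le w\le T$. We observe the signal on $[1-w,T+w]$ and classify the times $1,\dots,T$. Write $Y_t=(\mathbf X_{t-w},\dots,\mathbf X_{t+w})$.

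A *window classifier* $f$ reports a probability vector $f_t(Y_t)$ at time $t$, where the $f_t$ are arbitrary measurable functions. Its total squared, or Brier, loss is

$$
\mathcal L(f)=\sum_{t=1}^T|f_t(Y_t)-\mathbf e_{C(t)}|^2,
$$

where $\mathbf e_c$ is the $c$-th unit vector. We use the same loss for classifiers based on all the data. A classifier is *hard* if it reports only unit vectors. Its number of errors is then $\operatorname{Err}(f)=\mathcal L(f)/2$.

The method has four steps: (1) estimate the class spectra; (2) build an operator which detects the current class; (3) convert it into surrogate labels; (4) use these to combine a family of candidate classifiers.

### 3.1 Training Data

We have independent labelled signals from model (1), with the same $\theta$ and arbitrary fixed class functions. They are independent of the test signal. For each class we require at least $T^\delta$ times $t$ in that class at which $\mathbf X_{B_t}$ is observed. The switching in the training data need not resemble that in the test signal.

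Estimate $\mathbf S_j^{(c)}$ by averaging $H_j(\mathbf X_{B_t}\mathbf X_{B_t}^\top)$ over these times. Let $\widehat\theta$ be a nearest point of $\Theta$ to the result.

**Proposition 2** *For every $\theta\in\Theta$, $\Pr(\|\widehat\theta-\theta\|>T^{-\delta/4})\le A/T$.*

**Proof:** See the Appendix.

### 3.2 Surrogate Labels

Let $\varphi_{C,\theta}$ be the density of the signal on any finite interval containing $B_t^+$.

**Theorem 1** *Let $\theta\in\Theta$ and let $m\ge0$ be an integer. For each class $c$ there is a differential operator $\mathcal P_c$ with polynomial coefficients, involving only the variables indexed by $B_t^+$, such that*

$$
\mathcal P_c(h\varphi_{C,\theta})=\mathbb 1\{C(t)=c\}\,h\varphi_{C,\theta}\tag{3}
$$

*for every class function $C$ and every polynomial $h$ of degree at most $m$. The operator does not depend on $C$ or on the interval, and depends on $t$ only by translation. Its order, polynomial degree and numerical coefficients are bounded in terms of $m$ and the model constants, uniformly over $\Theta$.*

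**Proof:** See the Appendix.

For instance, with scalar white noise of variance $v_1$ or $v_2$, and $m=0$, one may take $\mathcal P_1=(x+v_1\partial)(x+v_2\partial)/(v_1-v_2)$.

If $C$ is given any prior, and $\bar\varphi$ is the resulting density of the signal, then averaging (3) gives

$$
\Pr(C(t)=c\mid \mathbf X=x)=\mathcal P_c\bar\varphi(x)/\bar\varphi(x).
$$

This is an analogue for class probabilities of Tweedie's formula [15].

Liu and Moitra [7] isolate the components of a Gaussian mixture by composing operators which annihilate them, and we use that idea. The order of their operators grows with the number of components. Here there are exponentially many components, and the point of Theorem 1 is that one operator of bounded order acts as an exact projection on all of them.

Following the principle of Stein's risk estimate [17], we next transfer the operator from the density to the classifier. Classifiers need not be smooth, so we replace differentiation by a small random perturbation.

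Apply Theorem 1 at $\widehat\theta$ with $m=2\lceil8/\delta\rceil$, and write $\mathcal P_c=\sum_\nu a_{c,\nu}(y)\partial^\nu$. Let $d=P|B_t^+|$. Let $\{p_\mu\}$ be the products of Legendre polynomials of total degree at most $\lceil\ell\rceil$, scaled to be orthonormal for the uniform distribution on $[-\ell^{-2},\ell^{-2}]^d$. Define

$$
K_c(y,z)=\sum_{\mu,\nu}a_{c,\nu}(y)\,\partial^\nu p_\mu(0)\,p_\mu(z).
$$

For each $t$, draw $Z_t$ independently and uniformly from this cube. Regard it as a vector on the window which vanishes outside $B_t^+$. The perturbed window and the *surrogate label* $u_t\in\mathbb R^{N_c}$ are

$$
Y_t^*=Y_t-Z_t,\qquad u_{t,c}=K_c(Y_t^*,Z_t)\,\mathbb 1\{|Y_t^*|_\infty\le\ell\}.\tag{4}
$$

**Proposition 3** *Let $T\ge T_0$, and condition on training data for which $\|\widehat\theta-\theta\|\le T^{-\delta/4}$. For every $C$, every $t$ and every measurable $\mathbb R^{N_c}$-valued function $g$ with $|g|\le2$, the error*

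$$
\varepsilon_t(g)=\langle u_t,g(Y_t^*)\rangle-g_{C(t)}(Y_t)
$$

*satisfies*

$$
|E\varepsilon_t(g)|\le AT^{-2},\qquad |\varepsilon_t(g)|\le A\ell^{\kappa_0},\qquad E\varepsilon_t(g)^2\le A\ell^{2\kappa_0}E|g(Y_t)|^2 .
$$

**Proof:** See the Appendix.

We apply this with $g$ equal to the difference of two classifiers. By the last bound, stretches on which they almost always agree add very little noise. The small bias comes from the factor $h$ in (3), which makes the identity insensitive to errors in $\widehat\theta$ to high order. This is a form of higher-order orthogonality; compare [8].

### 3.3 Classification

Let $\{f^\xi:\xi\in\Xi\}$ be a finite family of window classifiers, which may depend on the training data. Give them fixed weights $\omega_\xi>0$ with $\sum_\xi\omega_\xi\le1$. Set

$$
\widehat{\mathcal L}(f)=\sum_{t=1}^T\big\{1+|f_t(Y_t)|^2-2\langle u_t,f_t(Y_t^*)\rangle\big\},\qquad \beta=w\ell^\kappa,\qquad \kappa=2\kappa_0+1.
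$$

We combine the candidates by Q-aggregation [1]. For a probability vector $\lambda$ on $\Xi$, let $f^\lambda=\sum_\xi\lambda_\xi f^\xi$. Our classifier is $\widehat q=f^{\widehat\lambda}$, where $\widehat\lambda$ minimises

$$
Q(\lambda)=\tfrac12\widehat{\mathcal L}(f^\lambda)+\sum_\xi\lambda_\xi\big\{\tfrac12\widehat{\mathcal L}(f^\xi)+\beta\log(1/\omega_\xi)\big\}.\tag{5}
$$

**Theorem 2** *Assume the model of Section 2 and the training data of Section 3.1. Let $T\ge T_0$ and $r+L\le w\le T$. The following hold for every $\theta\in\Theta$ and every class function $C$.*

*(a) The classifier $\widehat q$ satisfies*

$$
E\mathcal L(\widehat q)\le\min_{\xi}\Big\{E\mathcal L(f^\xi)+\beta\big(2+\log(1/\omega_\xi)\big)\Big\}.
$$

*(b) Suppose the candidates are hard and $0<\eta\le1$. If $\widehat\xi$ minimises $\widehat{\mathcal L}(f^\xi)+(\beta/\eta)\log(1/\omega_\xi)$, then*

$$
E\operatorname{Err}(f^{\widehat\xi})\le\min_\xi\Big\{(1+2\eta)E\operatorname{Err}(f^\xi)+\frac\beta\eta\big(2+\log(1/\omega_\xi)\big)\Big\}.
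$$

**Proof:** See the Appendix.

These bounds concern totals over all $T$ time points, including those at transitions. There is no condition on the number of switches or on their spacing. The procedure is summarised below.

> **Input:** Training signals, a test signal, candidates $f^\xi$ and weights $\omega_\xi$.
>
> 1. Calculate $\widehat\theta$ and the kernels $K_c$.
> 2. **for** $t\in\{1,\dots,T\}$ **do** draw $Z_t$, form (4), and evaluate each candidate at $Y_t$ and $Y_t^*$. **end**
> 3. Minimise the convex quadratic function (5).
>
> **Output:** The class probabilities $\widehat q_t=\sum_\xi\widehat\lambda_\xi f_t^\xi(Y_t)$.

**Algorithm 1:** Dynamic classification using surrogate labels.

## 4 Examples

The assumptions of Theorem 2 remain in force in this section.

### 4.1 Example with a Library of Methods

The family may contain coherence classifiers as in [13], with different analysing wavelets and bandwidths. It may also contain local Fourier methods and hidden Markov smoothers, including smoothers with time-varying transitions. Each candidate must use only test data within distance $w$, but none needs to be correctly specified.

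With $M$ candidates and equal weights, Algorithm 1 is within $w\ell^\kappa(2+\log M)$ of whichever is best for the actual class sequence. Thus, when the generating filters are known, the choice of analysing method raised in [13] can be made on the unlabelled signal.

### 4.2 Example with All Sliding Window Classifiers

A window classifier is *sliding* if $f_t$ does not depend on $t$. Let $R_w(C,\theta)$ be the smallest expected loss among all sliding classifiers, and let $R_w^{\rm err}(C,\theta)$ be the smallest expected number of errors among hard ones. These benchmarks are attained by an oracle which knows both $C$ and $\theta$.

The law of $Y_t$ is determined by $\theta$ and the *pattern* $(C(k))_{t-w-L<k\le t+w}$. Let $p_w(C)$ be the number of distinct patterns for $1\le t\le T$.

**Theorem 3** *(a) There is a weighted family, not depending on $C$ or $\theta$, for which Algorithm 1 satisfies*

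$$
E\mathcal L(\widehat q)\le R_w(C,\theta)+w\{w+p_w(C)\}\ell^{\kappa+2}
$$

*for all $C$ and all $\theta\in\Theta$. For each $0<\eta\le1$, there is likewise a hard classifier whose expected number of errors is at most*

$$
(1+2\eta)R_w^{\rm err}(C,\theta)+\eta^{-1}w\{w+p_w(C)\}\ell^{\kappa+2}.
$$

*(b) Suppose $w\ge A_0\ell$ and $4w\le p\le T$. For every $\theta\in\Theta$ and every classifier $f$, even one which uses all the data and knows $\theta$,*

$$
\max_{C:\,p_w(C)\le p}\big\{E\mathcal L(f)-R_w(C,\theta)\big\}\ge p/A .
$$

**Proof:** See the Appendix.

In the range of part (b), and for polylogarithmic $w$, the minimax excess loss is therefore $p$ up to logarithmic factors. What matters is the variety of local switching behaviour. A signal may switch very often, but if it repeats a small stock of patterns then little is lost by not knowing them.

### 4.3 Example with Markovian Switching

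Now let $C$ be random, independent of the $\mathbf z_{jk}$ and of the training data. Its law $\pi$ may depend on $T$. Let $q_t^\pi$ be the conditional distribution of $C(t)$ given the *entire* observed signal, calculated from the true $\pi$ and $\theta$. This is the exact Bayes classifier.

**Theorem 4** *Fix an integer $k\ge1$ and take $w=\lceil\ell^2\rceil$. Suppose that $C$ is a stationary Markov chain of order at most $\ell$. Suppose also that a given interval of $2w+L$ points contains more than $k$ switches with probability at most $T^{-3}$. Then, for $T$ above a threshold depending only on $k$ and the model constants, the classifier $\widehat q$ of Theorem 3(a) satisfies*

$$
E\mathcal L(\widehat q)-E\mathcal L(q^\pi)=\sum_{t=1}^TE|\widehat q_t-q_t^\pi|^2\le\ell^{\kappa+2k+5}.
$$

**Proof:** See the Appendix.

For example, take a stationary first-order chain which leaves each class with probability at most $T^{-\epsilon}$ per step. The probability of more than $k$ switches is at most $\{(2w+L)T^{-\epsilon}\}^{k+1}$, so the theorem applies with $k=\lceil3/\epsilon\rceil$. Knowing that the chain is Markovian, together with its transition matrix and the exact spectra, then improves the total loss by at most a power of $\log T$.

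## 5 Discussion and Future Work

We have shown that, for model (1), class probabilities can be made competitive with an oracle without any model for the transitions. The reason is that the likelihood satisfies local differential equations which reveal the current class. These equations take the place of the missing labels.

The results concern a fixed model as $T$ grows. Our construction makes $\kappa$ and $T_0$ very large, and both increase rapidly with the filter length. We therefore make no claim about performance at practical sample sizes. Algorithm 1 needs two evaluations of each candidate per time point and one convex quadratic programme, but the family used in Theorems 3 and 4 is exponentially large.

Operators of small order and efficient searches over patterns would both be valuable. We have not treated non-Gaussian innovations, unknown generating filters or a number of scales which grows with $T$. The correct dependence of Theorem 3 on $w$ for long windows also remains open.

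## Appendix

We use two standard facts repeatedly. First, affinity multiplies over independent blocks and cannot decrease when observations are discarded. Second, by the Gaussian tail bound, the probability that some coordinate of the observed test signal exceeds $\ell$ in modulus is at most $ATe^{-\ell^2/(2b_1)}\le AT^{-3}$.

### Proof of Proposition 1

(a) By (2),

$$
x^\top\Gamma x=\sum_{j,k}d_{jk}^\top\mathbf S_j^{(C(k))}d_{jk},\qquad d_{jk}=\sum_s\psi_{j,s-k}x_s .
$$

Scale $0$ gives the lower bound, and Young's convolution inequality gives the upper bound.

The bound on the inverse is a standard property of band matrices; compare [2]. Put $G=I-\Gamma/b_1$, whose operator norm is at most $\varrho=1-a/b_1<1$. Then

$$
\Gamma^{-1}=b_1^{-1}\sum_{i\ge0}G^i,\qquad \log\det(\Gamma/b_1)=-\sum_{i\ge1}\operatorname{tr}(G^i)/i.\tag{6}
$$

A row of $G^i$ has at most $P(2iL+1)$ nonzero entries. Hence $\|G^i\|_\infty\le\sqrt{P(2iL+1)}\,\varrho^i$, which is summable.

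(b) Scales below $j$ do not contribute at lag $L_j-1$. Thus

$$
\Gamma(t,t+L_j-1)=\psi_{j,0}\psi_{j,L_j-1}\mathbf S_j^{(C(t))}+\sum_{l>j}\ \sum_{k=t-L+1}^t\psi_{l,t-k}\psi_{l,t+L_j-1-k}\mathbf S_l^{(C(k))}.
$$

The first coefficient is nonzero. By descending induction on $j$, the matrix $\mathbf S_j^{(C(t))}$ is a fixed linear combination of the $\Gamma(s,s')$ with $s,s'\in[t-(J-j)L,t+L]\subset B_t$.

(c) The first assertion follows from (b) and the separation condition defining $\Theta$. The pairs of covariance matrices on $B_t$ with spectra in $[a,b_1]$ which differ by at least $1/A$ in some entry form a compact set. On this set the affinity is continuous and less than one. □

### Proof of Proposition 2

The summands are unbiased by Proposition 1(b), and have uniformly bounded moments of each order. Split them according to $t$ modulo $2r+L$. Within each group they are independent.

The Marcinkiewicz–Zygmund and Minkowski inequalities now bound the $2i$-th moment of the estimation error by $AT^{-\delta i}$, for $i=\lceil2/\delta\rceil$. Moving to a nearest point of $\Theta$ at most doubles the error. Markov's inequality bounds the required probability by $AT^{-\delta i/2}\le A/T$. □

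### Proof of Theorem 1

Index the scalar coordinates by $i,i',l$. Call the restriction $\alpha$ of $C$ to $B_t^+$ its *local pattern*. The rows of $\Gamma$ belonging to times in $B_t$ are supported in $B_t^+$ and depend on $C$ only through $\alpha$. Write them as $\Gamma_\alpha(i,\cdot)$, and for such $i$ define

$$
D_{\alpha,i}=x_i+\sum_l\Gamma_\alpha(i,l)\,\partial_l .
$$

Let $M_\alpha(m)$ be the span of all $h\varphi_{C,\theta}$ for which $\deg h\le m$ and $C$ has local pattern $\alpha$. Put $M_\alpha(-1)=\{0\}$.

Since $\nabla\varphi=-\Gamma^{-1}x\,\varphi$, every $C$ with local pattern $\alpha$ satisfies

$$
D_{\alpha,i}(h\varphi_{C,\theta})=\Big(\sum_l\Gamma_\alpha(i,l)\partial_lh\Big)\varphi_{C,\theta}.
$$

Hence $D_{\alpha,i}$ maps $M_\alpha(m)$ into $M_\alpha(m-1)$. Each of $x_l$ and $\partial_l$ maps $M_\alpha(m)$ into $M_\alpha(m+1)$.

An *operator* will mean a noncommutative polynomial in the $x_l$ and $\partial_l$ indexed by $B_t^+$. Say that a set $\mathcal A$ of local patterns is *separated* from a set $\mathcal B$ if, for every $m$, some operator is the identity on $M_\alpha(m)$ for all $\alpha\in\mathcal A$ and zero on $M_\gamma(m)$ for all $\gamma\in\mathcal B$.

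**Two patterns.** Suppose $\alpha(t)\ne\gamma(t)$. By Proposition 1(c), there are coordinates $i,i'$ in $B_t$ such that $\Delta=\Gamma_\alpha(i,i')-\Gamma_\gamma(i,i')$ satisfies $|\Delta|\ge1/A$. Put

$$
U=D_{\alpha,i},\qquad W=D_{\gamma,i'}/\Delta,\qquad \mathcal N=WU.
$$

The commutator $[\partial_l,x_i]$ is $1$ if $l=i$ and $0$ otherwise. By symmetry of covariances, this gives $UW-WU=1$. Consequently $U\mathcal N=(\mathcal N+1)U$ and $W\mathcal N=(\mathcal N-1)W$. Induction gives

$$
W^{m+1}U^{m+1}=\prod_{j=0}^m(\mathcal N-j)=:F_0(\mathcal N),\qquad U^{m+1}W^{m+1}=\prod_{j=1}^{m+1}(\mathcal N+j)=:F_1(\mathcal N).
$$

Thus $F_0(\mathcal N)$ annihilates $M_\alpha(m)$, and $F_1(\mathcal N)$ annihilates $M_\gamma(m)$.

The polynomials $F_0,F_1$ have no common root. Hence $R_0F_0+R_1F_1=1$ for some polynomials $R_0,R_1$ depending only on $m$. The operator $R_1(\mathcal N)F_1(\mathcal N)$ is the identity on $M_\alpha(m)$ and zero on $M_\gamma(m)$. So $\{\alpha\}$ is separated from $\{\gamma\}$.

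**Sets of patterns.** Separation is symmetric, since an operator $O$ may be replaced by $1-O$.

It is also preserved by unions. Suppose $\mathcal A$ is separated from both $\mathcal B$ and $\mathcal B'$. Choose $O$ for $(\mathcal A,\mathcal B)$ at level $m$, and let $m'$ be its degree. Choose $O'$ for $(\mathcal A,\mathcal B')$ at level $m+m'$. Then $O'O$ works for $(\mathcal A,\mathcal B\cup\mathcal B')$ at level $m$.

It follows that $\{\alpha:\alpha(t)=c\}$ is separated from its complement, which proves (3). The number of steps depends only on the number of local patterns. Each step uses bounded covariance entries and numbers $1/\Delta$ of modulus at most $A$. This gives the uniform bounds. Taking $(i,i')$ to be the first pair maximising $|\Delta|$ makes the construction measurable in $\theta$. □

### Proof of Proposition 3

Let $\varphi$ be the true density of $Y_t$, with covariance $\Gamma$. Put $n=\lceil\ell\rceil$ and fix $y$ with $|y|_\infty\le\ell$.

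**Size and second moment.** A normalised Legendre polynomial of degree at most $n$ is bounded by $\sqrt{2n+1}$ on its interval. By the Markov brothers' inequality, differentiation on $[-\ell^{-2},\ell^{-2}]$ multiplies the supremum of a polynomial of degree at most $n$ by at most $n^2\ell^2$. There are at most $(n+1)^d$ indices $\mu$. With the bounds of Theorem 1, this gives a constant $\kappa_0\ge1$ such that $|K_c(y,z)|\le A\ell^{\kappa_0}$ for $z$ in the cube. The bound on $|\varepsilon_t(g)|$ follows.

For $z$ supported on $B_t^+$, define

$$
F(z)=\varphi(y+z)/\varphi(y)=\exp\big(-z^\top\Gamma^{-1}y-\tfrac12z^\top\Gamma^{-1}z\big).
$$

Proposition 1(a) gives

$$
|F(z)|\le A\quad\text{for complex } z \text{ with } |z|_\infty\le1/\ell.\tag{7}
$$

Given $Z_t=z$, the density of $Y_t^*$ at $y$ is $\varphi(y)F(z)$. Therefore

$$
E\langle u_t,g(Y_t^*)\rangle^2\le A\ell^{2\kappa_0}\int|g|^2\varphi .
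$$

This proves the second moment bound.

**Expectation.** The same change of variables gives

$$
E\langle u_t,g(Y_t^*)\rangle=\sum_c\int_{|y|_\infty\le\ell}g_c(y)\,E\{K_c(y,Z_t)F(Z_t)\}\,\varphi(y)\,dy.\tag{8}
$$

Let $F_n$ be the Taylor polynomial of $F$ at zero of total degree $n$. For $z$ in the cube, (7) bounds $s\mapsto F(sz)$ on the disc $|s|\le\ell$. Cauchy's estimates then give $|F(z)-F_n(z)|\le A\ell^{-n}$.

For large $T$, $n$ exceeds the order of $\mathcal P_c$. Orthonormality of the $p_\mu$ therefore gives

$$
E\{K_c(y,Z_t)F_n(Z_t)\}=\sum_\nu a_{c,\nu}(y)\,\partial^\nu F(0)=\mathcal P_c\varphi(y)/\varphi(y).
$$

The inner expectation in (8) differs from this by at most $A\ell^{\kappa_0-n}\le AT^{-2}$.

It remains to allow for the fact that $\mathcal P_c$ was built from $\widehat\theta$. Let $\widehat\Gamma$ be the covariance of the window under $(C,\widehat\theta)$. For complex $s$, put $\Gamma_s=\widehat\Gamma+s(\Gamma-\widehat\Gamma)$. We have $\|\Gamma-\widehat\Gamma\|_\infty\le AT^{-\delta/4}$. By a Neumann series, $\|\Gamma_s^{-1}\|_\infty\le A$ on a disc $|s|\le s_0$, where $s_0=T^{\delta/4}/A>1$. Define

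$$
\chi_s(y)=\exp(-\tfrac12y^\top\Gamma_s^{-1}y),\qquad \rho(s)=\mathcal P_c\chi_s(y)/\chi_s(y)-\mathbb 1\{C(t)=c\}.
$$

The function $\rho$ is analytic on the disc. It is a polynomial, of bounded degree and with bounded coefficients, in a bounded number of entries of $y$, $\Gamma_s^{-1}y$ and $\Gamma_s^{-1}$. Hence $|\rho(s)|\le A\ell^A$.

The $i$-th derivative of $\chi_s$ at $s=0$ equals $\chi_0$ times a polynomial of degree at most $2i$. By Theorem 1 and the choice of $m$, $\rho$ has a zero at $0$ of order at least $\lceil8/\delta\rceil+1$. The Schwarz lemma gives

$$
|\rho(1)|\le A\ell^As_0^{-\lceil8/\delta\rceil-1}\le AT^{-2}.
$$

Since $\chi_1$ is proportional to $\varphi$, the inner expectation in (8) is $\mathbb 1\{C(t)=c\}+O(T^{-2})$. Removing the restriction $|y|_\infty\le\ell$ from the main term costs at most $AT^{-3}$. □

### Proof of Theorem 2

Every loss is at most $2T$, so the exceptional training event of Proposition 2 contributes at most $A\le\beta$ to its expectation. Condition on training data outside that event. It suffices to prove both bounds conditionally, with $1+\log(1/\omega_\xi)$ in place of $2+\log(1/\omega_\xi)$.

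For a sequence of window functions $g=(g_t)$, write

$$
\|g\|^2=\sum_t|g_t(Y_t)|^2,\qquad \varepsilon(g)=\sum_t\varepsilon_t(g_t).
$$

Then $\varepsilon$ is linear, and $\mathcal L(f)-\widehat{\mathcal L}(f)=2\varepsilon(f)$.

**An exponential inequality.** Let $|g_t|\le2$ and $0<\eta\le1$. Put $v_t=2\varepsilon_t(g_t)-\frac\eta2|g_t(Y_t)|^2$. By Proposition 3, with $M_0=A\ell^{2\kappa_0}$,

$$
|v_t|\le M_0,\qquad Ev_t^2\le M_0E|g_t|^2,\qquad Ev_t\le AT^{-2}-\tfrac\eta2E|g_t|^2 .
$$

Let $D=2w+L\le3w$ and $\tau=\eta D/\beta$. For large $T$ we have $\tau\le\eta/(2M_0)$. Using $e^x\le1+x+x^2$ for $|x|\le1$, we obtain $Ee^{\tau v_t}\le1+AT^{-2}$.

The $v_t$ in each residue class modulo $D$ are independent. Hölder's inequality across these classes gives

$$
E\exp\Big[\frac\eta\beta\Big\{2\varepsilon(g)-\frac\eta2\|g\|^2\Big\}\Big]\le\prod_t(Ee^{\tau v_t})^{1/D}\le e .
$$

Fix a candidate $\zeta$ and define

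$$
\Delta_\xi=2\varepsilon(f^\xi-f^\zeta)-\frac\eta2\|f^\xi-f^\zeta\|^2-\frac\beta\eta\log(1/\omega_\xi).
$$

By Jensen's inequality,

$$
E\max_\xi\Delta_\xi\le\frac\beta\eta\log\sum_\xi Ee^{\eta\Delta_\xi/\beta}\le\frac\beta\eta.\tag{9}
$$

**Part (a).** Take $\eta=1$. The function $Q(\lambda)$ is $\frac12\|f^\lambda\|^2$ plus an affine function. Comparing its minimiser with the vertex $\zeta$ gives

$$
\widehat{\mathcal L}(f^\zeta)+\beta\log(1/\omega_\zeta)\ge Q(\widehat\lambda)+\tfrac12\|f^\zeta-\widehat q\|^2 .
$$

With $V=\sum_\xi\widehat\lambda_\xi\|f^\xi-\widehat q\|^2$, we have the identities

$$
\sum_\xi\widehat\lambda_\xi\widehat{\mathcal L}(f^\xi)=\widehat{\mathcal L}(\widehat q)+V,\qquad \sum_\xi\widehat\lambda_\xi\|f^\xi-f^\zeta\|^2=V+\|f^\zeta-\widehat q\|^2 .
$$

Substituting these, and using $\mathcal L=\widehat{\mathcal L}+2\varepsilon$, gives

$$
\mathcal L(\widehat q)-\mathcal L(f^\zeta)\le\beta\log(1/\omega_\zeta)+\sum_\xi\widehat\lambda_\xi\Delta_\xi .
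$$

Now apply (9).

**Part (b).** By the definition of $\widehat\xi$,

$$
\mathcal L(f^{\widehat\xi})-\mathcal L(f^\zeta)\le\Delta_{\widehat\xi}+\frac\eta2\|f^{\widehat\xi}-f^\zeta\|^2+\frac\beta\eta\log(1/\omega_\zeta).
$$

Wherever two hard classifiers disagree, at least one is wrong. Hence $\|f^{\widehat\xi}-f^\zeta\|^2\le\mathcal L(f^{\widehat\xi})+\mathcal L(f^\zeta)$. Apply (9), rearrange and divide by $2-\eta\ge1$. The result follows because $(2+\eta)/(2-\eta)\le1+2\eta$. □

### Proof of Theorem 3

Let $\varphi_t$ be the density of $Y_t$, and put $m_c=\sum_{t:C(t)=c}\varphi_t$, where $t$ ranges over $1,\dots,T$. A sliding classifier $h$ has expected loss $\sum_c\int|h-\mathbf e_c|^2m_c$. This is minimised by

$$
h_c=m_c\Big/\sum_{c'}m_{c'}.\tag{10}
$$

The best hard classifier selects the largest $h_c$. Both depend only on $\theta$ and the empirical distribution of the patterns.

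**Upper bound.** Let $n_p$ be the number of empirical pattern distributions which arise from class functions with exactly $p$ distinct patterns. List the patterns in order of first appearance. There are $N_c^{2w+L}$ choices for the first. Each later one is obtained from an earlier one by deleting its first label and appending another, which gives at most $TN_c$ choices. Each multiplicity has at most $T$ values. Thus

$$
n_p\le N_c^{2w+L}(N_cT^2)^p .
$$

Take a $T^{-3}$-net $\Theta_T\subset\Theta$ with at most $T^A$ points. Our family consists of the rules (10) for all these empirical distributions and all parameters in $\Theta_T$. Give weight $(T|\Theta_T|n_p)^{-1}$ to each rule with $p$ patterns. The weights sum to at most one, and $\log(1/\omega)\le A(w+p)\ell$.

Let $h'$ be the candidate with the correct empirical distribution and a parameter within $T^{-3}$ of $\theta$. The corresponding window covariances differ by at most $AT^{-3}$ in operator norm and have spectra in $[a,b_1]$. Their log densities at $y$ therefore differ by at most

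$$
\sigma(y)=AT^{-3}(|y|^2+w).
$$

It follows that $h'_c\ge e^{-2\sigma}h_c$ for every $c$, so $|h'-h|_1\le4\sigma$. Hence $\sum_tE|h'(Y_t)-h(Y_t)|_1\le A$.

The expected loss of $h'$ is thus at most $R_w(C,\theta)+A$. Likewise, selecting the largest $h'_c$ gives at most $R_w^{\rm err}(C,\theta)+A$ errors in expectation. The two parts of Theorem 2 now prove (a), with one factor of $\ell$ absorbing the constants.

**Lower bound.** Put $n=\lfloor p/2\rfloor\ge2w$. Choose $C(1),\dots,C(n)$ independently and uniformly from $\{1,2\}$, and put $C=1$ elsewhere. Then $p_w(C)\le n+w+L\le p$.

Fix $t\in[1,n]$ and condition on the other labels. The two possible covariances of the observed signal have spectra in $[a,b_1]$ and differ by a matrix of rank at most $PL$. The Kullback–Leibler divergence between the two laws is therefore at most $A$. By the Bretagnolle–Huber inequality, their densities satisfy $\int\min(\varphi,\varphi')\ge e^{-A}/2$. Also $|v-\mathbf e_1|^2+|v-\mathbf e_2|^2\ge1$ for every vector $v$. So every classifier has expected loss at least $n/A$, on average over $C$.

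For the oracle, (10) gives

$$
R_w(C,\theta)=\int\frac{2m_1m_2}{m_1+m_2}\le\int\sqrt{m_1m_2}\le\sum_{t=1}^n\sum_{t'\ne t}\int\sqrt{\varphi_t\varphi_{t'}} .
$$

Fix a pair $t,t'$ in this sum. Since $n\ge2w$, there are at least $w/A$ offsets $i$, spaced $2r+L$ apart, with $|i|\le w-r$ and $t+i\in[1,n]$.

The events $C(t+i)\ne C(t'+i)$ are independent and have probability $1/2$. To see this when $t'>t$, take the offsets in decreasing order. At each step $C(t+i)$ is a fair label which has not yet appeared. When $t'<t$, use increasing order.

Given $C$, the blocks of observations at these offsets are independent within each window. By Proposition 1(c), each disagreement multiplies our bound on the affinity by $1-1/A$. The mean affinity is therefore at most $e^{-w/A}$, which is at most $T^{-2}$ if $A_0$ is large enough.

Thus the average of $R_w(C,\theta)$ is at most $1$. Some $C$ has excess loss at least $n/A-1$. Since $p\ge4A_0\ell$, this proves (b) for large $T$. □

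### Proof of Theorem 4

Constants in this proof may also depend on $k$. The equality in the theorem is the orthogonality property of conditional expectation.

Let $q^w_t$ be the conditional distribution of $C(t)$ given $Y_t$. By stationarity this is a sliding classifier, so $ER_w(C,\theta)\le E\mathcal L(q^w)$. With probability at least $1-T^{-2}$, every pattern has at most $k$ switches, and then $p_w(C)\le Aw^k$. Applying Theorem 3(a) conditionally on $C$ gives

$$
E\mathcal L(\widehat q)\le E\mathcal L(q^w)+A\ell^{\kappa+2k+4}.
$$

Since $E\mathcal L(q^w)-E\mathcal L(q^\pi)=\sum_tE|q_t^w-q_t^\pi|^2$, it is enough to prove

$$
E|q_t^w-q_t^\pi|_1\le AT^{-3}.\tag{11}
$$

We use a disagreement argument in the manner of [18]. Fix $t$, and restrict $C$ to the finite interval of labels which affect the observations. Draw a pattern $C'$ from the conditional law of the pattern at $t$ given $Y_t$, independently of $(C,\mathbf X)$ given $Y_t$. Conditionally on $\mathbf X=x$, with window $y$, the pair $(C,C')$ has probability proportional to

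$$
\pi(C)\,\pi(C')\,\varphi_{C,\theta}(x)\,\varphi_{C',\theta}(y).\tag{12}
$$

**Agreement on both sides.** Put $v=\lceil\ell^{3/2}\rceil$. Inside the window, fix $2k+1$ disjoint blocks of $v$ consecutive times on each side of $t$. Call a block *good* if $C$ and $C'$ agree throughout it. Let $\mathcal E$ be the event that each side has a good block.

The pattern $C'$ has the same marginal law as the true pattern. So, except with probability $2T^{-3}$, each side has a block on which both are constant.

Fix a block, and let $\mathcal A_c$ be the event that $C\equiv c$ on it. For $c\ne c'$, the probability that $C\equiv c$ and $C'\equiv c'$ there is

$$
E\{\Pr(\mathcal A_c\mid Y_t)\Pr(\mathcal A_{c'}\mid Y_t)\}\le E\sqrt{\Pr(\mathcal A_c\mid Y_t)\Pr(\mathcal A_{c'}\mid Y_t)} .
$$

If both events have positive probability, the right side is at most the affinity between the laws of $Y_t$ given $\mathcal A_c$ and given $\mathcal A_{c'}$. Otherwise it is zero.

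Keep only the observations in the block, omitting its first $L$ times. Under the two conditions these have the stationary laws of classes $c$ and $c'$. They contain at least $v/A$ independent translates of $B_0$. Proposition 1(c) bounds the affinity by $e^{-v/A}$. Hence $\Pr(\mathcal E^c)\le AT^{-3}$.

**Exchanging the labels.** On $\mathcal E$, take the good block nearest to $t$ on each side, and exchange $C$ and $C'$ on the interval $I$ between them. The set of times at which they agree is unchanged. This map is therefore an involution of $\mathcal E$, and it exchanges $C(t)$ with $C'(t)$.

Consider an interval of at most $v$ labels. If it misses $I$, its labels are unchanged. If it meets $I$, it lies in the union of $I$ and the two good blocks. It is then inside the window, and the restrictions of $C$ and $C'$ to it are exchanged.

The Markov factorisation of $\pi$ has factors involving at most $\ell+1\le v$ consecutive labels. Those meeting $I$ are transition probabilities which occur in both $\pi(C)$ and $\pi(C')$. So $\pi(C)\pi(C')$ is preserved.

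Now suppose $|x|_\infty\le\ell$, and expand the two log densities in (12) using (6). The terms with $(i+1)L>v$ contribute at most $AT\ell^2e^{-v/A}\le AT^{-3}$.

Expand each remaining matrix power as a sum over paths of times $s_0,\dots,s_i$ with steps shorter than $L$. The contribution of a path depends only on the labels in $[\min_js_j-L+1,\max_js_j]$, an interval of at most $v$ points. If this interval misses $I$, the contribution is unchanged. Otherwise the path lies in the window, so it occurs in both log densities and its two contributions are exchanged.

The involution therefore changes (12) by a factor $1+O(T^{-3})$. Given $\mathbf X$, the laws of $C(t)$ and $C'(t)$ are $q_t^\pi$ and $q_t^w$. Thus, whenever $|\mathbf X|_\infty\le\ell$,

$$
|q_t^\pi-q_t^w|_1\le AT^{-3}+2\Pr(\mathcal E^c\mid\mathbf X).
$$

Taking expectations and using the Gaussian tail bound proves (11). □
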